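# Gapped phases of matter that no efficient machine can classify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning provably classifies quantum phases of matter when a low-degree polynomial in few-body reduced density matrices separates them. It is widely expected that a spectral gap and a short correlation length always make classification easy. We prove that they do not. Any pair of disjoint NP sets can be encoded in two fixed phases, using only unique ground states of geometrically local commuting Hamiltonians with unit gap and zero correlation length. Each state is obtained from the representative of its phase by a circuit of constant depth in four dimensions, or polylogarithmic depth in three, while passing between the phases requires depth $n^{\Omega(1)}$. If quantum-secure one-way functions exist, no efficient classical or quantum learner can classify these phases, even when given the Hamiltonian. We also prove that deciding whether two gapped ground states share a phase is NP-hard. Without any complexity assumption, we exhibit two gapped phases that no low-degree polynomial in few-body reduced density matrices separates.

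## I. Introduction

Identifying the phase of a sample is among the first tasks in any many-body experiment, and a natural one to hand to a machine. Huang, Kueng, Torlai, Albert and Preskill [1] proved that a classical learner can do this in polynomial time from labeled classical shadows. Their theorem has one hypothesis: a polynomial of bounded degree in few-body reduced density matrices must separate the phases (their Assumption 1). They expected this to hold for gapped phases, which should show themselves in any region much larger than the correlation length.

Known hardness results leave that expectation intact. They hide a phase behind a pseudorandom circuit whose light cone is $\omega(\log n)$ [2, 3]. The scrambled states have a growing correlation range, and the terms of their parent Hamiltonians have unbounded size. Schuster, Kufel, Yao and Huang [3] therefore ask how hard it is to recognize phases in ground states of Hamiltonians whose terms have constant size.

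We show that this problem is hard under the most favorable physical conditions. Our Hamiltonians are sums of commuting local Pauli terms. Their ground states are unique and efficiently preparable, their gaps are stable, and all their correlations vanish beyond a constant distance. Nothing about a state is hidden from the learner. Even so, telling two of their phases apart is as hard as any problem in $\mathsf{NP}\cap\mathsf{coNP}$, or as breaking any pseudorandom generator.

The mechanism is geometric. A local circuit can slide a stack of toric-code sheets, but its depth bounds how far. Junctions between stacks impose linear equations on the displacements. Two states then share a phase precisely when a system of linear equations has a *small* integer solution.

We first fix what it means for two finite systems to lie in different phases, and then state the results. Related work and all proofs are in the appendices.

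## II. Phases of finite systems

We place $n$ qubits in a box of $\mathbb Z^d$, with $O(1)$ qubits per site, and measure distance in the maximum norm. As in [1], phases are defined by shallow circuits. Let $\mathcal P_t(\psi)$ be the set of states obtained from $\psi$ by nearest-neighbor circuits of depth at most $t$.

We use a demanding notion of distinct phases. A unitary $U$ has *range* $T$ if conjugation by $U$ or $U^\dagger$ enlarges supports by at most $T$. Two states $\psi,\psi'$ are *$T$-separated* if
$$\|U(\psi\otimes|0\rangle)-\psi'\otimes|0\rangle\|>\epsilon_0$$
for every $U$ of range $T$ and any number of ancillas per site. Here $\epsilon_0>0$ is an absolute constant. A uniformly gapped path of local Hamiltonians gives an approximate equivalence of polylogarithmic range [4], so separation at any larger scale excludes such a path.

Our Hamiltonians have the form $H=\sum_{j=1}^n(1-g_j)/2$. The generators $g_j$ are independent commuting Pauli operators of diameter $O(1)$, and each qubit meets $O(1)$ of them. The ground state is unique and the gap is one. We call $H$ a *$T$-regular stabilizer Hamiltonian* if every stabilizer supported in a ball of radius at most $T$ is a product of generators within distance $O(1)$ of that ball. For $T=n^{\Omega(1)}$, this is the condition under which the gap survives all sufficiently weak local perturbations [5].

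## III. Computational hardness for classifying phases of matter

### A. Hardness in the presence of training data

**Theorem 1 (Two phases encode any disjoint NP pair; informal).** *Let $L_0,L_1$ be disjoint NP sets and $d\in\{3,4\}$. For each input length there are gapped ground states $\psi_A,\psi_B$ on polynomially many qubits that are $n^{\Omega(1)}$-separated. Each string $s$ efficiently determines a regular stabilizer Hamiltonian whose ground state lies in $\mathcal P_t(\psi_A)$ if $s\in L_0$, and in $\mathcal P_t(\psi_B)$ if $s\in L_1$. Here $t=O(1)$ for $d=4$ and $t=\mathrm{polylog}(n)$ for $d=3$.*

The two phases do not depend on $s$. A learner may study them in advance for as long as it likes, and the classifier it outputs must still separate $L_0$ from $L_1$.

**Corollary 1 (No efficient classifier).** *Suppose there is a pseudorandom generator secure against polynomial-size quantum circuits. Then there are two phases as in Theorem 1, each with an efficiently samplable distribution of ground states, that no polynomial-size quantum circuit distinguishes with non-negligible advantage. This holds even if the circuit receives labeled training data, copies of the state, and its Hamiltonian.*

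Such generators exist if quantum-secure one-way functions do [15]. When the two states are part of the input, the problem becomes NP-hard.

**Theorem 2 (Phase equivalence is NP-hard).** *Let $d$ and $t$ be as in Theorem 1. There is $c>0$ such that, given two $n^c$-regular stabilizer Hamiltonians, it is NP-hard to decide whether their ground states are related by a depth-$t$ circuit or are $n^c$-separated.*

### B. No low-degree order parameter

Proposition 2 of [1] rules out linear order parameters for topological phases, and the shadow kernel of [1] gets around this with polynomials. The next result shows that low-degree polynomials can fail too. It needs no complexity assumption.

**Theorem 3.** *Let $d$ and $t$ be as in Theorem 1. There are $c>0$ and $n^c$-separated gapped ground states $\psi_A,\psi_B$ with the following property. If $r\,d_p\le n^c$, then no polynomial of degree $d_p$ in the $r$-body reduced density matrices is positive on $\mathcal P_t(\psi_A)$ and nonpositive on $\mathcal P_t(\psi_B)$. The $r$ qubits need not be close to one another.*

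Thus Assumption 1 of [1] is false for gapped phases in general.

### C. Limits of the hardness

At constant depth, Theorem 1 is as strong as possible. In particular, Corollary 1 needs some complexity assumption.

**Proposition 1.** *Fix $t$. Let $\psi_A,\psi_B$ be $2t$-separated unique ground states of local Hamiltonians with a constant gap. Given polynomial-size classical shadows of $\psi_A$, $\psi_B$ and an unknown state, distinguishing $\mathcal P_t(\psi_A)$ from $\mathcal P_t(\psi_B)$ reduces to separating two disjoint NP sets.*

Our representatives depend on $n$. This is unavoidable at fixed depth.

**Proposition 2.** *Let $\omega_A,\omega_B$ be states of the infinite lattice that no finite-depth circuit relates. For every $t$, some polynomial in the reduced density matrix of some finite region separates $\mathcal P_t(\omega_A)$ from $\mathcal P_t(\omega_B)$.*

In the thermodynamic limit, the relevant question is how the cost grows with $t$ [3]. Locality of the Hamiltonian does not keep it small.

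**Corollary 2.** *Suppose there is a pseudorandom generator with subexponential security against quantum circuits. Then there are two states of $\mathbb Z^4$, related by no finite-depth circuit, whose depth-$t$ images take time $\exp(t^{\Omega(1)})$ to classify. This holds even for images that are ground states of stabilizer Hamiltonians with unit gap and terms of constant size.*

## IV. Outlook

A gap, local interactions and short correlations do not suffice to make a phase learnable. Any general guarantee must use further structure.

Our phases are spatially inhomogeneous, and neither is the trivial phase. We do not settle whether a given translation-invariant phase is hard to distinguish from the trivial one for Hamiltonians with constant-size terms. We also leave open whether constant depth suffices for hardness in three dimensions, and whether every pair of two-dimensional gapped phases can be classified efficiently.

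---

## Appendices: guide to contents

Appendix A discusses related work, and Appendix B gives the proof idea. Appendix C constructs the states. Appendix D shows what an arbitrary short-range unitary must do to their excitations. Appendix E encodes integer equations in phases, and Appendix F encodes computations in integer equations. Appendix G assembles the main results.

## Appendix A: Related work

**Recognizing phases.** The hardness results of [2, 3] apply to familiar phases, but need parent Hamiltonians of growing locality. States prepared from a *product* state by shallow circuits can be learned efficiently [6]. Theorem 1 shows that efficient recognition does not extend to arbitrary pairs of representatives. Bouland, Zhang and Zhou [7] prove hardness of estimating ground-state entanglement, without a constant gap. Kumar et al. [8] obstruct the learning of mixed-state distributions from local statistical queries. Liu, Preskill and Huang [9] discover phase diagrams within a given smooth family of Hamiltonians. Gheorghiu et al. [10] study state isomorphism under group actions.

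**Ingredients.** Our states are products of a classical code with an interval. Related constructions are hypergraph products, twisted products and layer codes [11]. Lemma 4 is in the spirit of Haah's proof that local circuits preserve anyon data [12]. Its conclusion is an *interleaving* in the sense of topological data analysis, where computing interleavings is known to be NP-hard [13].

The use of Reed–Solomon power sums, Hankel determinants and valuations in Appendix F is adapted from OpenAI's hardness proof for the closest vector problem [14]. We claim no novelty for that method, and prove the version we need. Corollary 1 uses Naor's commitment scheme [15] and the observation of Kearns and Valiant [16] that a learner gains nothing from examples it can generate itself.

## Appendix B: Proof idea

Take $Q$ toric-code sheets arranged in a ring. Their electric charges form a module over $\mathbb F[z]/(z^Q-1)$, where $z$ shifts the sheets and $\mathbb F$ is a coefficient ring generated by a unit $g$.

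Any short-range unitary between two such states acts linearly on charges. Closed loops of sheets force this action to commute with $g$ and $z$, so it is multiplication by a unit. Since the unitary has short range, this unit and its inverse have low degree. It is therefore a monomial $g^uz^v$ with $v$ small.

A junction that sets $z=g^\lambda$ reads off the number $u+\lambda v$. For $\lambda=-1,0,1$ these numbers form an arithmetic progression, and progressions express all integer linear equations. Appendix F then builds equations whose small solutions are combinations of a few genuine NP witnesses.

## Appendix C: Toric codes on networks

A *network* $\mathcal N$ consists of finite sets $V$ of vertices and $E$ of checks, placed in $\mathbb Z^{d-1}$, and a linear map $\partial:\mathbb F_2^E\to\mathbb F_2^V$ of range $O(1)$. Its *density* is the largest number of vertices and checks at one site. Vectors are called chains. We write $c\sim c'$ *in* $Y$ if $c+c'=\partial a$ for a chain $a$ supported in $Y$.

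The network is *$R$-regular* if every ball $B$ of radius at most $R$ satisfies two conditions.

- **(R1)** The map $\partial$ is injective on chains supported in $B$.
- **(R2)** Every vertex chain is congruent modulo $\operatorname{im}\partial$ to one supported outside $B$.

Fix an even height $W$, and place qubits $(v,h)$ and $(e,h)$ for $1\le h\le W$. With $x_0=0$, define
$$\psi_{\mathcal N}\ \propto\sum_{x_1,\dots,x_W\in\mathbb F_2^V}\ \bigotimes_{v,h}|x_h(v)+x_{h-1}(v)\rangle\ \bigotimes_{e,h}|\langle\partial e,x_h\rangle\rangle .$$
Let $A_{v,h}$ be the product of $X$ operators that flips $x_h(v)$. Let
$$P_{e,h}=Z_{e,h}Z_{e,h-1}\prod_{v\in\partial e}Z_{v,h},\qquad Z_{e,0}=1 .$$
These operators stabilize $\psi_{\mathcal N}$, are independent, and are as numerous as the qubits. Unused qubits and ancillas are in $|0\rangle$, with generator $Z$.

**Lemma 1.** *(a) Every joint eigenstate of the generators has a product marginal on any two regions that no generator meets both of. (b) If $\mathcal N$ is $R$-regular, every stabilizer supported in a ball of radius at most $R$ is a product of generators indexed by points of that ball.*

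*Proof.* (a) Restrict a stabilizer supported on the two regions to one of them. The restriction commutes with every generator, so up to sign it is a stabilizer. Hence the marginal factorizes.

(b) Write the ball as $B\times[h_1,h_2]$, and treat the $X$ and $Z$ parts separately.

An $X$-type stabilizer translates $(x_h)$ by some $(y_h)$. Its action on the qubits $(v,h)$ shows that each $y_h$ is supported in $B$ and vanishes for $h<h_1$. For $h>h_2$, the chain $y_h$ annihilates $\operatorname{im}\partial$, so it vanishes by (R2).

A product of the $P_{e,h}$ is given by chains $a_h$ of checks. At height $h$ it acts on $a_h+a_{h+1}$ and on $\partial a_h$, where $a_{W+1}=0$. So each $a_h$ is supported in $B$ and vanishes for $h>h_2$. For $h<h_1$ it vanishes by (R1). ∎

**Lemma 2 (Local changes of variables).** *Let $\mathcal N,\mathcal N'$ have density at most $\Delta$. Let $\theta:\mathbb F_2^V\to\mathbb F_2^{V'}$ be an isomorphism such that $\theta$ and $\theta^{-1}$ have range $O(1)$. Suppose $\theta\partial e\sim0$ and $\theta^{-1}\partial' e'\sim0$ within distance $O(1)$ of each check $e$ and $e'$. Then a CNOT circuit of range $O(1)$ and depth $\mathrm{poly}(\Delta)$, using $O(\Delta)$ spare qubits per site, maps $\psi_{\mathcal N}$ to $\psi_{\mathcal N'}$.*

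*Proof.* Match the terms of the two superpositions by $x_h=\theta^{\mathsf T}x'_h$. By hypothesis, each bit of either term is a parity of nearby bits of the other. Compute the new bits into spare qubits, erase the old bits using the new ones, and swap the registers. ∎

**Lemma 3 (Dilution).** *Let $\mathcal N$ be an $R$-regular network in $\mathbb Z^2$ of density $\Delta$. Refine each site into a $\Delta\times\Delta$ block. The refined lattice carries an $(R-O(1))$-regular network $\mathcal N^*$ of density and range $O(1)$. Its state is related to $\psi_{\mathcal N}$ by a circuit of depth $\mathrm{poly}(\Delta)$ whose range is $O(1)$ blocks.*

*Proof.* Give each vertex its own row of its block, and each check its own column. Extend these to segments spanning $O(1)$ blocks, so that the segments of $v$ and $e$ cross whenever $v\in\partial e$. Each refined site lies on $O(1)$ segments.

Put $v$ at the start of its row. At every other point of every segment, put a new vertex $w$ and a new check $e_w$. Let $\partial^*e_w$ be $w$ plus its predecessor on the segment, if there is one. On the column of $e$, also add the row vertex of each $v\in\partial e$ that crosses at that point. Finally, let $\partial^*e$ be the last vertex of the column of $e$. Thus rows copy vertices, and columns accumulate sums.

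The map that fixes old vertices and sends $w\mapsto\partial^*e_w$ is triangular, with an inverse of range $O(1)$ blocks. It satisfies Lemma 2 between $\mathcal N^*$ and the union of $\mathcal N$ with isolated pairs $(w,e_w)$ having $\partial e_w=w$. Each such pair contributes a state of constant circuit depth.

Eliminating the new vertices gives a projection $\pi$ with $\pi\partial^*e_w=0$ and $\pi\partial^*e=\partial e$. Every chain is congruent to its projection, and $\operatorname{im}\partial\subseteq\operatorname{im}\partial^*$, which gives (R2). If $\partial^*a=0$ for a local chain $a$, then applying $\pi$ and (R1) shows that $a$ contains no old check. Triangularity then gives $a=0$. ∎

## Appendix D: Short-range unitaries transport charge

**Lemma 4.** *There are constants $\epsilon_0,C>0$ with the following property. Let $R=CT$ and $W\ge R$, and let $\mathcal N,\mathcal N'$ be $R$-regular networks of any density. If their states are not $T$-separated, there are linear maps $F:\mathbb F_2^V\to\mathbb F_2^{V'}$ and $F':\mathbb F_2^{V'}\to\mathbb F_2^V$ such that*

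1. *$F(v)$ is supported within distance $R$ of $v$;*
2. *$F(\partial e)\sim0$ within distance $R$ of $e$;*
3. *$F'F(v)\sim v$ within distance $R$ of $v$.*

*The same statements hold with the two networks exchanged.*

*Proof.* Let $\psi,\psi'$ be the states, ancillas included, and let $\|U\psi-\psi'\|\le\epsilon_0$ with $U$ of range $T$. We write $\approx$ for equality up to $O(\epsilon_0)$ in norm. All radii below are $O(T)$, and $C$ is chosen last, so that $R$ is much larger than they are. A *cap* is a ball of $\mathbb Z^d$ centered at a point $(p,W)$ of the top face.

*Creating charge.* Put $S_c=\prod_{v\in c}\prod_hZ_{v,h}$. The state $S_c\psi$ violates exactly the generators $A_{v,W}$ with $v\in c$. Moreover $S_{\partial e}\psi=Z_{e,W}\psi$. By (R2), $S_c\psi$ can therefore also be created from $\psi$ by a *detour*: a Pauli operator supported on the top face and on columns outside any prescribed ball of radius $O(T)$.

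*Measuring charge.* Call $D\in\mathbb F_2^V$ *closed over* a ball $B$ if $\langle D,\partial e\rangle=0$ for all checks $e$ in $B$. By linear duality, $c\sim0$ in $B$ if and only if $\langle D,c\rangle=0$ for all such $D$. Put
$$G_D=\prod_{v\in D,\ h>W/2}A_{v,h}.$$
If $D$ is closed over $B$, the only qubits above $B$ on which $G_D$ acts are at height $W/2+1$.

Say that a unit vector $\varphi$ *has charge $f$ in $B$* if $G_D\varphi\approx(-1)^{\langle D,f\rangle}\varphi$ for every $D$ closed over $B$. For small $\epsilon_0$, this determines $f$ up to $\sim$ in $B$. The state $S_f\psi$ has charge $f$. Charge is unchanged by enlarging $B$, or by applying a unitary in a cap over $B$. We use primes for the same objects in $\mathcal N'$, and set $\varphi_c=US_c\psi$.

*Step 1: a Pauli excitation is mapped to a Pauli excitation.* Let $c$ be supported in $B(p,r)$. We claim that
$$\varphi_c\approx u\,S'_f\psi' \tag{D1}$$
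for a chain $f$ in $B(p,r+O(T))$ and a unitary $u$ in the cap of the same radius.

Let $\Sigma$ be either $S_c$ or a detour. Since $\varphi_c=(U\Sigma U^\dagger)U\psi$, the states $\varphi_c$ and $U\psi$ agree at distance more than $T$ from the support of $\Sigma$. Choose the detour so that the two supports come close to each other only near $(p,W)$. Then, for a cap $K$ of radius $r+O(T)$, every generator not contained in $K$ lies in one of these two regions of agreement. Hence, if we measure all generators of $\psi'$ on $\varphi_c$, with probability $1-O(\epsilon_0^2)$ every violated generator is contained in $K$.

Let $f$ be the sum of $v$ over the violated $A'_{v,h}$ contained in $K$. Choose $B'=B(p,r+O(T))$ so large that, for $D$ closed over $B'$, each $G'_D$ is at distance more than $2T+O(1)$ from $K$. The class of $f$ modulo $\sim$ in $B'$ is measured inside $K$. The outcomes of the $G'_D$ define a second class, which equals the first with probability $1-O(\epsilon_0^2)$.

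The two classes are independent, by Lemma 1(a) for $S_c\psi$ and the range of $U$. For independent variables, the probability of agreement is at most the largest probability of a single value. So one class occurs with probability $1-O(\epsilon_0^2)$. Fix a representative $f$ supported under $K$.

Any joint eigenstate with violations in $K$ and this class differs from $S'_f\psi'$ by a Pauli operator in the cap over $B'$:

- Vertical $Z$ strings move the violated $A'$ generators to the top face.
- Operators $Z_{e,W}$ with $e\in B'$ turn their sum into $f$.
- The operator $\prod_{h'\ge h}X_{e,h'}$ flips $P'_{e,h}$ alone.
- A single $X$ resets an ancilla.

Therefore $\varphi_c\approx OS'_f\psi'$ for an operator $O$ in that cap, scaled to give a unit vector. By Lemma 1(a), this vector has the same marginal as $S'_f\psi'$ outside a slightly larger cap. Uniqueness of purifications gives (D1). In particular, $\varphi_c$ has a charge $f(c)$.

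*Step 2: charge is additive.* Let $c_1,c_2$ be supported in $B(p,r)$, and let $D$ be closed over a sufficiently large ball $B(p,r+O(T))$. Write $G=G'_D$ and $\chi_i=(-1)^{\langle D,f(c_i)\rangle}$.

The unitary $Y=US_{c_1}U^\dagger$ has range $2T$, and is supported within distance $T$ of the column over $B(p,r)$. It meets the Pauli operator $G$ only at mid-height. Thus $M=Y^\dagger GYG$ is supported within $O(T)$ of $(p,W/2)$. Since $GU\psi\approx U\psi$,
$$MU\psi\approx Y^\dagger G\varphi_{c_1}\approx\chi_1U\psi .$$
A detour shows that $\varphi_{c_2}$ and $U\psi$ have the same marginal on the support of $M$. Hence $M\varphi_{c_2}\approx\chi_1\varphi_{c_2}$, and
$$G\varphi_{c_1+c_2}=GY\varphi_{c_2}=YMG\varphi_{c_2}\approx\chi_1\chi_2\,\varphi_{c_1+c_2}.$$
It follows that $f(c_1+c_2)\sim f(c_1)+f(c_2)$. This relation is exact, so it can be iterated without accumulating error.

Define $F(v)$ by Step 1 with $r=0$ and $p$ the position of $v$, and extend linearly. Then (1) holds, and $\varphi_c$ has charge $F(c)$ in $B(p,r+O(T))$ for every $c$ in $B(p,r)$. Define $F'$ in the same way from $U^\dagger$.

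*Step 3.* The state $\varphi_{\partial e}=(UZ_{e,W}U^\dagger)U\psi$ has charge $0$, which proves (2). Applying $U^\dagger$ to (D1) gives
$$S_v\psi\approx(U^\dagger uU)\,U^\dagger S'_{F(v)}\psi' .$$
The left side has charge $v$ and the right side has charge $F'F(v)$. This proves (3). ∎

**Remark.** Every operator used to create or measure charge is supported within distance $R$ of the box. If $U$ maps one state exactly to the other, the qubits farther away may therefore start and end in arbitrary pure states. They factor out of each step.

## Appendix E: From integer equations to phases

An *averaging system* consists of integer unknowns, equations of the form $y_a+y_b=2y_c$, and a set $J$ of pinned unknowns. A solution *with values* $b\in\mathbb Z^J$ is an integer solution with $y_j=b_j$ for all $j\in J$.

**Proposition 3.** *Let $d\in\{3,4\}$. Given an averaging system of size $m$, an integer $T\ge2$ and $b\in\{0,\pm1\}^J$, one can compute a $T$-regular stabilizer Hamiltonian in time $\mathrm{poly}(m,T)$. Its box does not depend on $b$. For a constant $C_1$, its ground state $\psi_b$ has the following properties.*

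1. *If there is a solution with values $b'-b$ and entries $O(1)$, then $\psi_{b'}\in\mathcal P_t(\psi_b)$. Here $t=O(1)$ for $d=4$ and $t=\mathrm{polylog}(T)$ for $d=3$.*
2. *If there is no solution with values $b'-b$ and entries bounded by $C_1T$, then $\psi_b$ and $\psi_{b'}$ are $T$-separated.*
3. *The marginal on any fixed set of $r\le T/C_1$ qubits depends on at most $r$ fixed coordinates of $b$.*

### E.1 The construction

**Coefficients.** Choose $Q=2^\ell-1=\Theta(T)$ with $Q/T$ large, and set $W=2Q$.

- For $d=3$, let $\mathbb F=\mathbb F_{2^\ell}$, and let $g$ generate its multiplicative group.
- For $d=4$, let $\mathbb F=\mathbb F_2[g]/(g^Q-1)$.

In both cases $g$ has order $Q$ and generates $\mathbb F$ as an algebra over $\mathbb F_2$.

We will draw a graph in $\mathbb Z^2$, with crossings allowed. An edge $e$ from $v$ to $w$ carries an exponent $a\in\{0,\pm1\}$, and we put $\partial(\alpha e)=\alpha v+\alpha g^aw$ for $\alpha\in\mathbb F$. Expanding in the basis $1,g,g^2,\dots$ of $\mathbb F$ gives a network.

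Write $|k|$ for the distance from $k$ to $0$ in $\mathbb Z_Q$. For $d=4$, place the basis element $g^j$ at third coordinate $|j|$. For $d=3$, keep all $\ell$ basis elements at one site, and apply Lemma 3 at the end.

**Nodes and links.** A node has three *ports*, indexed by $\lambda=-1,0,1$. Introduce a reference symbol $o$.

- Each equation $y_a+y_b=2y_c$ gets a node whose ports carry $y_a,y_c,y_b$, in that order.
- Each unknown $y$ gets a *measuring node* whose ports $0$ and $1$ carry $o$ and $y$.
- For each symbol, list the ports carrying it, and link each to the next with twist $\beta=0$.
- For $j\in J$, link port $0$ to port $1$ of the measuring node of $y_j$, with twist $\beta=b_j$.

**The graph.** Each node consists of eight *stations*: a hub, its three ports, and four relays. A station has vertices indexed by $k\in\mathbb Z_Q$. Identifying vertex $k$ with $z^k$, its chains form the ring
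$$\Lambda=\mathbb F[z]/(z^Q-1).$$
A *cable* consists of $Q$ disjoint paths from one station to another. Along it, a chain $f$ at the first station is equivalent to $f$, $gf$ or $zf$ at the second. The factor is produced by the last edge of each path.

The hub has a cable with factor $1$ to each port. It also lies on two directed triangles of cables through the relays, with factors $(1,1,g)$ and $(1,1,z)$. Within port $\lambda$ we add a ring of edges with boundaries $z^{k+1}+g^\lambda z^k$. A link is a single path between the vertices $k=0$ of its two ports, whose last edge has exponent $\beta$.

We call cables and links *connections*. Each station has $O(1)$ connections, and any two stations share at most one.

**Layout.** Number the stations, and put vertex $k$ of station $i$ at $(4Qi,|k|)$. Consider a connection between stations with abscissas $\sigma_1<\sigma_2$. The interior vertices of its $k$th path are placed at
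$$\big(\sigma,\ |k|+\min(\sigma-\sigma_1,\sigma_2-\sigma)\big),\qquad\sigma_1<\sigma<\sigma_2 .$$
A point on a rising or falling segment determines the station at its foot. Hence each site holds $O(1)$ vertices and edges. Each connection stays at distance more than $Q$ from every station other than its two ends.

A ball of radius $Q/5$ contains no entire ring and no entire path, so its edges form a forest. Looking at a leaf gives (R1). Every vertex lies on a path that leaves the ball, which gives (R2).

The network has density $O(1)$ for $d=4$ and $O(\log T)$ for $d=3$. Lemmas 1 and 3 therefore give a $T$-regular stabilizer Hamiltonian. We include $O(1)$ spare qubits per site.

### E.2 Small solutions give shallow circuits

Take a solution with values $b'-b$ and entries $O(1)$, and give $o$ the value $0$. At node $i$, the port values have the form $y_\pi=u_i+\lambda v_i$ with $u_i,v_i=O(1)$. Every link from a port $\pi$ to a port $\pi'$ satisfies
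$$y_{\pi'}-y_\pi=\beta'-\beta . \tag{E1}$$
Let $\theta$ multiply all stations and cable cross-sections of node $i$ by $g^{u_i}z^{v_i}$. Let it multiply the interior of a link leaving $\pi$ by $g^{y_\pi}$. Both $\theta$ and $\theta^{-1}$ have range $O(1)$.

On cables and rings, $\partial$ is $\Lambda$-linear, so the hypothesis of Lemma 2 holds there. At a port, $O(1)$ ring edges give $g^{u_i}z^{v_i}\sim g^{y_\pi}$. This verifies the hypothesis on the first edge of a link, and together with (E1) on the last. The interior edges are immediate, and the same reasoning applies to $\theta^{-1}$. Lemmas 2 and 3 prove (1).

### E.3 Short-range unitaries give small solutions

Suppose the states are not $T$-separated. For $d=3$, undoing the dilution costs range $O(1)$. In both dimensions, Lemma 4 gives maps $F,F'$ for the undiluted networks, with $R=O(T)$ and $R\le Q/10$.

*Maps at stations.* Let $\Lambda_\alpha=\Lambda$ if $\alpha$ is a hub or relay. If $\alpha$ is a port, let $\Lambda_\alpha=\Lambda/(z-g^\lambda)\cong\mathbb F$. Define a map $\kappa_\alpha$ from vertex chains to $\Lambda_\alpha$ as follows. Slide everything on the interiors of paths attached to $\alpha$ back to $\alpha$, add what is on $\alpha$, and discard the rest. This map kills $\partial e$ whenever $e$ touches no other station. Define $\kappa'_\alpha$ in the second network likewise.

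By Lemma 4(2), the formula
$$F_\alpha(\kappa_\alpha c)=\kappa'_\alpha(Fc)$$
defines an $\mathbb F_2$-linear map on $\Lambda_\alpha$, and is valid for all $c$ within distance $R$ of $\alpha$. Indeed, such a chain lies on $\alpha$ and its attached paths, and sliding it to $\alpha$ stays far from other stations. Define $F'_\alpha$ in the same way. Lemma 4(3) gives $F'_\alpha F_\alpha=1$.

*Compatibility along connections.* A connection from $\alpha$ to $\gamma$ induces a map $\tau:\Lambda_\alpha\to\Lambda_\gamma$. It is multiplication by $1$, $g$, $z$ or $g^\beta$, or evaluation at $z=g^\lambda$. Let $\tau'$ be the corresponding map in the second network. We claim that
$$\tau'F_\alpha=F_\gamma\tau . \tag{E2}$$

Use $\tau'\kappa'_\alpha$ on $\alpha$ and its attached paths, and $\kappa'_\gamma$ on $\gamma$ and its attached paths. These agree on the unique connection that the two stations share. Together they define a map that kills $\partial'e$ whenever $e$ touches no third station.

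Now represent an element of $\Lambda_\alpha$ by a chain $c$ on $\alpha$ that slides along the connection to a chain $c'$ on $\gamma$. By Lemma 4(2), $Fc\sim Fc'$ within distance $R$ of the connection, and no third station is that close. Applying the combined map proves (E2).

*Rigidity at a hub.* Apply (E2) around the two triangles. The hub map commutes with $g$ and $z$, so it is multiplication by some $f\in\Lambda$. Likewise $F'$ acts by some $f'$, and $f'f=1$.

Apply Lemma 4(1) to the basis vertex $1\in\Lambda$. The layout shows that $f$ and $f'$ involve only powers $z^k$ with $|k|\le R+1$. For $d=4$, they also involve only powers $g^j$ with $|j|\le R+1$.

Since $Q>4(R+1)$, the identity $f'f=1$ lifts to $\mathbb F[z^{\pm1}]$ for $d=3$, and to $\mathbb F_2[g^{\pm1},z^{\pm1}]$ for $d=4$. Units of a Laurent polynomial ring over a field are monomials. Thus at node $i$,
$$f=g^{u_i}z^{v_i},\qquad u_i\in\mathbb Z_Q,\quad v_i\in\mathbb Z,\quad|v_i|\le R+1 .$$

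*The solution.* By (E2), the map at port $\lambda$ is multiplication by $g^{u_i+\lambda v_i}$. Applying (E2) to the links gives (E1) modulo $Q$. In particular, each symbol has a well-defined value modulo $Q$.

Assign to each unknown $y$ the integer $v_i$ of its measuring node. This is congruent to the value of $y$ minus the value of $o$. These integers satisfy every averaging equation, and every pinned equation with values $b'-b$, modulo $Q$. They are bounded by $R+1<Q/4$, so they satisfy the equations exactly. This proves (2).

### E.4 Few-body marginals

As in Lemma 1(a), a stabilizer supported on $r$ qubits splits into stabilizers of diameter $O(r)$. By Lemma 1(b), the marginal is determined by the generators within distance $O(r)$ of those qubits.

The coordinate $b_j$ affects only generators over the last edge of its link. Different pinned links end at different stations, which are at least $4Q$ apart. Each qubit is therefore near at most one of them. This proves (3). ∎

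## Appendix F: From computations to integer equations

**Proposition 4.** *Given a 3-CNF formula $\Phi$ in $M$ variables and an integer $N\ge1$, one can compute in time $\mathrm{poly}(|\Phi|,N)$ a prime $p$ and an averaging system with distinguished unknowns $y_0,\xi_1,\dots,\xi_M$, such that:*

1. *Every satisfying assignment $z$ extends to a solution with $y_0=0$, $\xi=z$ and entries $O(1)$.*
2. *In every solution with $y_0=0$ and entries bounded by $N$, the vector $\xi\bmod p$ is a linear combination of at most $8N^2$ satisfying assignments, over a field of characteristic $p$.*

We may assume that every variable occurs in a clause. Set $K=N^2$ and $L=20K^4M$, and choose a polynomially bounded prime $p>4L(M+1)$. Put $\mathcal X=\mathbb F_p\setminus\{1,\dots,M\}$.

Let $\Omega$ be the algebraic closure of $\mathbb F_p(X)$. For each $i\le M$, fix a valuation $\mathrm{val}_i$ on $\Omega$ extending the order of vanishing at $X=i$. A *measure* on a field is a finitely supported function $\nu$ from the field to itself. Its moments are $\sum_y\nu(y)y^j$. By the Vandermonde determinant, a measure with at most $8K$ support points is determined, among such measures, by its moments of order at most $L$.

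### F.1 Sparse measures with polynomial moments

**Lemma 5.** *Let $m_0,\dots,m_L\in\mathbb F_p[X]$ satisfy $\deg m_j\le jM$. Suppose that for each $x\in\mathcal X$, the values $m_j(x)$ are the moments of a measure on $\mathbb F_p$ with at most $K$ support points. Then the $m_j$ are the moments of a measure on $\Omega$ with at most $K$ support points. Each support point $y$ satisfies $\mathrm{val}_i(y)\ge0$ for all $i$.*

*Proof.* Let $h$ be the largest support size over $x\in\mathcal X$. If $h=0$, all $m_j$ vanish. Otherwise put $\Delta=\det(m_{a+b})_{0\le a,b<h}$, a polynomial of degree at most $h^2M$. By the Vandermonde factorization, $\Delta(x)\ne0$ exactly when the support at $x$ has size $h$. In particular, $\Delta\ne0$.

Cramer's rule gives a monic polynomial $G(Y)=\sum_{a\le h}G_aY^a$ with
$$\textstyle\sum_aG_am_{a+j}=0 \tag{F1}$$
for $j<h$. Each $\Delta G_a$ is a polynomial of degree at most $h^2M$.

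Whenever $x\in\mathcal X$ and $\Delta(x)\ne0$, the polynomial $G$ specializes to the monic polynomial vanishing on the support at $x$. So (F1) holds at these points for all $j\le L-h$. There are more than $(L+h^2)M$ such points, so (F1) holds identically.

The roots $y_1,\dots,y_h$ of $G$ are distinct, because those of a specialization are. Hence $m_j=\sum_tw_ty_t^j$ for all $j\le L$, with suitable $w_t\in\Omega$.

Fix $\mathrm{val}=\mathrm{val}_i$, and put $\delta=\mathrm{val}(\Delta)\le h^2M$ and $a_t=w_tG'(y_t)$. Then $\prod_ta_t=\pm\Delta$. By Gauss's lemma, all coefficients of $G/(Y-y_t)$ have valuation at least $-\delta$. Pairing these coefficients with $m_j,\dots,m_{j+h-1}$ gives $a_ty_t^j$. Therefore
$$\mathrm{val}(a_ty_t^j)\ge-\delta\qquad(0\le j\le L-h).$$
The case $j=0$ and the product formula give $\mathrm{val}(a_t)\le h\delta$. Consequently $(L-h)\,\mathrm{val}(y_t)\ge-2h^3M$.

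Suppose $\mathrm{val}(y_t)<0$. Two terms of $G(y_t)=0$ have the same finite valuation, so $\mathrm{val}(y_t)\le-1/h$. This forces $L-h\le2h^4M$, contrary to the choice of $L$. ∎

### F.2 A linear system

For every clause $C$ and every assignment $a$ to its variables that satisfies it, introduce a table of integer unknowns $\mu_{C,a}(x,y)$, with $x\in\mathcal X$ and $y\in\mathbb F_p$. Impose four conditions.

- **(a)** The table $\sum_a\mu_{C,a}$ is the same for all $C$.
- **(b)** For each variable $i$ of $C$, $\ \xi_i=\sum_{a:\,a_i=1}\sum_y\mu_{C,a}(0,y)$.
- **(c)** For each variable $i$ of $C$ and $0\le j\le L$, the function
$$x\mapsto\sum_y\mu_{C,a}(x,y)\Big(\frac{y-a_i}{x-i}\Big)^j\bmod p$$
agrees on $\mathcal X$ with a polynomial of degree at most $jM$.
- **(d)** Further unknowns equal the unnormalized Walsh–Hadamard transform of each row $\mu_{C,a}(x,\cdot)$, padded with zeros.

Condition (c) is a list of linear congruences with coefficients in $[0,p)$. Write each as an integer equation whose right side is $p$ times a sum of $|\mathcal X|$ new unknowns. The result is a homogeneous system with polynomially bounded size and coefficients.

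*Completeness.* Given a satisfying assignment $z$, let $q(X)$ have degree less than $M$, with $q(i)=z_i$. Set $\mu_{C,a}(x,y)=1$ if $a=z|_C$ and $y=q(x)$, and $0$ otherwise. Condition (c) holds because $X-i$ divides $q-z_i$. All unknowns can be taken in $\{0,\pm1\}$, and $\xi=z$.

*Soundness.* Suppose all entries are bounded by $N$. By (d) and Parseval's identity, each row has at most $K$ nonzero entries.

Apply Lemma 5 to (c), and push the resulting measure forward by $y\mapsto a_i+(X-i)y$. The new moments are polynomials of degree at most $j(M+1)<|\mathcal X|$ that interpolate $\sum_y\mu_{C,a}(x,y)y^j$. They do not depend on $i$, so neither does the measure. Call it $\nu_{C,a}$. Each of its support points satisfies
$$\mathrm{val}_i(y-a_i)>0\quad\text{for every variable $i$ of $C$}. \tag{F2}$$
For fixed $C$, these measures therefore have disjoint supports.

By (a), the measure $\nu=\sum_a\nu_{C,a}$ does not depend on $C$. It has at most $8K$ support points. For each such point $y$, let $z_i(y)$ be the unique bit with $\mathrm{val}_i(y-z_i(y))>0$. By (F2), this bit exists and $z(y)$ satisfies every clause.

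The zeroth moments are constant polynomials, so (b) gives
$$\xi_i=\sum_y\nu(y)\,z_i(y)\quad\text{in }\Omega .$$

### F.3 Conversion to averaging equations

Write each equation as $\sum_{k=1}^{r}\pm x_{j_k}=0$, repeating unknowns as needed. Introduce digits $\delta_{k,l}$ and carries $\gamma_{k,l}$, with
$$\delta_{k-1,l}+\gamma_{k,l}=\delta_{k,l}+2\gamma_{k,l+1}\qquad(1\le k\le r,\ \ 0\le l<l_0),$$
where $2^{l_0}>r$. Require $\delta_{0,l}=\delta_{r,l}=\gamma_{k,l_0}=0$ and $\gamma_{k,0}=\pm x_{j_k}$. Summing with weights $2^l$ recovers the original equation.

Conversely, given a solution in $\{0,\pm1\}$, let $\delta_{k,\cdot}$ be the binary digits of the $k$th partial sum, all carrying its sign. The carries are then integers of absolute value less than $2$.

Using $y_0$ for zero, each of these short equations splits into $O(1)$ equations of the form $a+b=c$. Each of those is equivalent to
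$$y_0+a'=2a,\qquad y_0+b'=2b,\qquad a'+b'=2c .$$
Solutions of the new system with $y_0=0$ restrict to solutions of the old. Solutions of the old in $\{0,\pm1\}$ extend with entries $O(1)$. This proves Proposition 4. ∎

## Appendix G: Proofs of the main results

### G.1 Encoding a disjoint NP pair

**Theorem 4 (Theorem 1, detailed restatement).** *Let $d\in\{3,4\}$ and $T\ge2$. Let $\mathcal V$ be a Boolean circuit of size $m$ such that the sets $L_\mu=\{s:\exists w\ \mathcal V(s,\mu,w)=1\}$, for $\mu=0,1$, are disjoint. There are $T$-regular stabilizer Hamiltonians $H_A$, $H_B$ and $H(s)$ on a common box of $n=\mathrm{poly}(m,T)$ qubits, computable in polynomial time, whose ground states satisfy:*

1. *$\psi_A$ and $\psi_B$ are $T$-separated.*
2. *$\psi(s)\in\mathcal P_t(\psi_A)$ for $s\in L_0$, and $\psi(s)\in\mathcal P_t(\psi_B)$ for $s\in L_1$.*

*Here $t=O(1)$ for $d=4$ and $t=\mathrm{polylog}(T)$ for $d=3$.*

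Taking $T=m$ gives Theorem 1.

*Proof.* Put $N=\lceil C_1T\rceil$. Regard a $k$-bit string $s$ as a polynomial of degree less than $k$ over $\mathbb F_q$, where $q>8N^2k$ is a power of two. Define a bit vector by
$$\mathrm{Enc}(s)_{x,y}=\mathbf 1[s(x)=y],\qquad x,y\in\mathbb F_q .$$
Among any $8N^2$ distinct polynomials of degree less than $k$, each differs from all the others at some point $x$. Their encodings are therefore linearly independent over every field.

Let $\Phi$ be a 3-CNF formula, with one variable per wire, stating that $\mathcal V(s,\mu,w)=1$ and that certain wires carry $\mathrm{Enc}(s)$. Apply Proposition 4. Pin $y_0$, the unknowns for $\mathrm{Enc}(s)$, and the unknown for $\mu$. Apply Proposition 3 to the three vectors
$$b_A=(0;\,0;\,0),\qquad b_B=(0;\,0;\,-1),\qquad b(s)=(0;\,\mathrm{Enc}(s);\,0).$$
A witness for $s\in L_\mu$ gives a solution with entries $O(1)$ and values $(0;\mathrm{Enc}(s);\mu)$. This vector is $b(s)-b_A$ if $\mu=0$, and $b(s)-b_B$ if $\mu=1$. This proves (2).

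If (1) failed, there would be a solution bounded by $N$ with values $b_A-b_B=(0;0;1)$. Proposition 4 would give at most $8N^2$ satisfying assignments, with coefficients $\nu_j$, such that
$$\textstyle\sum_j\nu_j\,\mathrm{Enc}(s_j)=0,\qquad\sum_j\nu_j\,\mu_j=1 .$$
By linear independence, the coefficients belonging to each distinct string sum to zero. Since $L_0$ and $L_1$ are disjoint, $\mu_j$ is determined by $s_j$. The second sum is therefore zero, a contradiction. ∎

*Proof of Corollary 1.* Let $G:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$ be the generator. Fix a string $\rho$ that is not of the form $G(w)\oplus G(w')$. A random string has this property with probability at least $1-2^{-\kappa}$. Apply Theorem 4 with $T=m$ to the disjoint sets $L_\mu=\{G(w)\oplus\mu\rho\}$, and sample $w$ uniformly.

Both distributions of $s$ are indistinguishable from uniform. From $s$, one can efficiently compute $H(s)$ and prepare the stabilizer state $\psi(s)$. One can also generate labeled examples, and any classical result of earlier training can be built into a circuit. A successful classifier would therefore break $G$. ∎

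### G.2 Phase equivalence

*Proof of Theorem 2.* Given a 3-CNF formula $\Phi$, add a variable $z_*$ and a clause forcing $z_*=1$. Take $T=|\Phi|$ and $N=\lceil C_1T\rceil$. In the system of Proposition 4, pin $(y_0,\xi_*)$, and compare $b=(0,0)$ with $b'=(0,1)$.

If $\Phi$ is satisfiable, Proposition 3(1) gives a depth-$t$ circuit. Otherwise every solution bounded by $N$ with $y_0=0$ has $\xi_*\equiv0\pmod p$. Proposition 3(2) then shows that the states are $T$-separated. Finally, $n=\mathrm{poly}(T)$. ∎

### G.3 Polynomial order parameters

*Proof of Theorem 3.* Repeat the proof of Theorem 4 with $k=T$, letting $s$ range over all polynomials of degree less than $k$ over $\mathbb F_q$. Let $\mu$ be the first bit of the coefficient of $X^{k-1}$. Again $n=\mathrm{poly}(T)$.

For $s$ uniform in $L_\mu$, any $k-1$ evaluations of $s$ are independent and uniform. So any $k-1$ coordinates of $b(s)$ have a joint distribution that does not depend on $\mu$.

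By Proposition 3(3), a monomial of degree at most $d_p$ in $r$-body marginals depends on at most $r\,d_p$ coordinates of $b(s)$. If $r\,d_p<T/C_1$, every such polynomial has the same mean on the two ensembles. It cannot be positive on one and nonpositive on the other. ∎

### G.4 Limits of the hardness

*Proof of Proposition 1.* Let $r_0$ bound the interaction range, and let $\eta=c/n$ for a small constant $c$. Classical shadows estimate all constant-size marginals to accuracy much better than $\eta$ from polynomially many copies [1].

Let $L_A$ consist of the lists of marginals on balls of radius $r_0+t$ that are $\eta$-close to those of $U\psi_A$, for some suitably discretized depth-$t$ circuit $U$. The circuit is a witness, and it is checked using the estimated marginals of $\psi_A$ at radius $r_0+2t$. Define $L_B$ likewise. With high probability, the data from a state in either phase lie in the corresponding set.

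Suppose a list lay in both sets, with witnesses $U,U'$. Then $U^\dagger U'\psi_B$ would have energy $O(n\eta)$ above the ground energy of $H_A$. For small $c$, the gap would place it within $\epsilon_0$ of $\psi_A$, up to a phase. This contradicts separation. ∎

*Proof of Proposition 2.* Depth-$t$ circuits form a compact space in the product topology, and each local expectation depends continuously on finitely many gates. So $\mathcal P_t(\omega_A)$ and $\mathcal P_t(\omega_B)$ are disjoint and weak-$*$ compact. Their restrictions to some finite region are then disjoint compact sets of density matrices. The Stone–Weierstrass theorem gives a separating polynomial. ∎

*Proof of Corollary 2.* For every $\kappa$, take the four-dimensional construction from Corollary 1, whose separation scale $T_\kappa$ tends to infinity. Place these boxes along an axis, with polynomial spacings much larger than $T_\kappa$, and put all other qubits in $|0\rangle$. Let $\omega_A$ have $\psi_A$ in every box, and let $\omega_B$ have $\psi_B$.

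Suppose a finite-depth circuit related them. For large $\kappa$, keep only the past light cone of a sufficiently large $O(T_\kappa)$-neighborhood of box $\kappa$. On that neighborhood the output is the pure state $\psi_B\otimes|0\rangle$, so the remaining qubits factor out. By the remark after Lemma 4, the proof of Theorem 4(1) applies and gives a contradiction.

Given a label $\mu$ and a depth $t$, put $\kappa_0=t^c$ for a small constant $c$. Place $\psi_A$ in all boxes with $\kappa\le\kappa_0$. In every later box place $\psi(s_\kappa)$, where $s_\kappa$ is a fresh sample from $L_\mu$. Any two stabilizer states on a box are related in polynomial depth, so the resulting state is within depth $t$ of the representative with label $\mu$. Its parent Hamiltonian has unit gap and terms of constant size.

An algorithm running in time $\tau$ accesses states and Hamiltonian terms within distance $\tau$ of the origin. Replace the strings $s_\kappa$ there by uniform strings, one at a time. Each step can be simulated in size $\mathrm{poly}(\tau)$.

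Suppose circuits of size $e^{\kappa^a}$ have advantage at most $e^{-\kappa^a}$ against the generator. Unless $\tau\ge\exp(t^{\Omega(1)})$, the replacements change the acceptance probability by at most $\sum_{\kappa>\kappa_0}e^{-\kappa^a}$. After them, the input does not depend on $\mu$. ∎
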